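# Sharp bounds for dual gap separation in pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pseudomonotone variational inequality in $\mathbb R^n$, $n\ge2$, is equivalent to an infinite system of linear inequalities. We count the evaluations of the map needed to find an inequality that a given point violates by more than $\gamma$, when some inequality is violated by $\varepsilon$ and $200\gamma\le\varepsilon\le1$. For continuous pseudo-co-coercive maps of modulus one on convex bodies of diameter one, the worst-case count is $\max\{1,\Theta(\gamma/\varepsilon^2)\}^{(n+1)/2}$, up to a factor $n$ and logarithms. We obtain equally sharp bounds for Lipschitz pseudomonotone, Lipschitz monotone and co-coercive maps. The lower bounds hold at the center of the cube, even for randomized algorithms.

*Keywords:* Variational inequalities; Cutting planes; Dual gap function; Generalized monotonicity; Oracle complexity

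## 1. Introduction

Much is known about solving generalized monotone variational inequalities by cutting planes (see [1, 5, 10, 12, 14]). The analytic center method of Goffin, Marcotte and Zhu [8] regards the problem as a system of linear inequalities, one for each feasible point. The largest violation in this system is the dual gap. Yet the method never looks for a violated inequality. It adds the one that is tight at the current center, and it stops according to the primal gap. One would hope to improve it by adding a nearly most violated inequality and stopping when there is none.

We determine how far this improvement can be taken. For the pseudo-co-coercive maps of [8], suitably normalized, a dual gap of $\varepsilon$ can be turned into a cut with violation of order $\varepsilon^2$ by means of $n$ evaluations, up to logarithms. A violation larger by a sufficiently big absolute constant requires exponentially many evaluations, already at the first analytic center. We find the whole trade-off between violation and work, in every dimension $n\ge2$, for this class and three others. The thresholds and exponents depend on the class. Only evaluations of the map are counted.

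The closest earlier work we know of is the following. Anagnostides et al. [1] use an extragradient step to turn a primal gap $\varepsilon$ of a Lipschitz map into a cut with violation of order $\varepsilon^2$. They also prove that testing membership in the linear system is coNP-complete, and that solving it can take exponentially many evaluations. These hardness results concern maps that are not assumed to be pseudomonotone. For monotone maps the dual gap is a value of the Fitzpatrick function, which Carlier [4] bounds from below with one resolvent; see also [3], where the difficulty of computing this function is noted. We know of no published lower bound on the cost of approximating the dual gap in the classes studied here.

The problem is stated in Section 2. Lower bounds are proved in Section 3 and matching upper bounds in Section 4.

## 2. Basic concepts and notation

Let $C\subset\mathbb R^n$, $n\ge 2$, be a convex compact set with nonempty interior and diameter $d$. Let $F:C\to\mathbb R^n$ be continuous, with $\|F\|\le M$. The primal and dual gap functions of $\mathrm{VI}(F,C)$ are
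$$g_P(x)=\max_{y\in C}F(x)^T(x-y),\qquad g_D(x)=\max_{y\in C}F(y)^T(x-y).$$
A point $x\in C$ is a *solution* if $g_P(x)=0$ and a *$\tau$-solution* if $g_P(x)\le\tau$. A solution always exists.

The map $F$ is *co-coercive* with modulus $\alpha>0$ if, for all $y,y'\in C$,
$$(F(y')-F(y))^T(y'-y)\ge\alpha\|F(y')-F(y)\|^2,\tag{1}$$
and *pseudo-co-coercive* with modulus $\alpha>0$ if
$$F(y)^T(y'-y)\ge0\ \Rightarrow\ F(y')^T(y'-y)\ge\alpha\|F(y')-F(y)\|^2.\tag{2}$$
With $\alpha=0$, these conditions define *monotone* and *pseudomonotone* maps. A pseudomonotone map is *pseudomonotone$^+$* if $F(y)^T(y'-y)\ge0=F(y')^T(y'-y)$ implies $F(y)=F(y')$.

For pseudomonotone $F$, the solutions are the points $x\in C$ that satisfy
$$F(y)^T(x-y)\le0\qquad\forall y\in C.\tag{3}$$
Fix $x\in C$ and call $V(y)=F(y)^T(x-y)$ the *violation* at $y$. We consider two problems.

- *Separation:* find $y\in C$ with $V(y)>\gamma$, or report correctly that $g_D(x)<\varepsilon$.
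- *Testing:* distinguish the case $g_D(x)\le\gamma$ from the case $g_D(x)\ge\varepsilon$.

Any separation algorithm solves the testing problem. An algorithm knows $C$, $x$ and all parameters, and has access to $F$ only through evaluations at points of $C$.

Given $L>0$, we assume throughout that
$$0<200\gamma\le\varepsilon\le Ld^2.\tag{4}$$
To each of the following classes we attach a number $Q$ and an exponent $\kappa$.

| Class | Assumption on $F$ | $Q$ | $\kappa$ |
|---|---|---|---|
| (a) | pseudomonotone, $L$-Lipschitz | $Ld^2/\varepsilon$ | $n$ |
| (b) | pseudo-co-coercive, modulus $1/L$ | $\gamma Ld^2/\varepsilon^2$ | $(n+1)/2$ |
| (c) | monotone, $L$-Lipschitz | $\gamma Ld^2/\varepsilon^2$ | $(n-1)/2$ |
| (d) | co-coercive, modulus $1/L$ | $\gamma\sqrt{Ld^2}/\varepsilon^{3/2}$ | $(n-1)/2$ |

Replacing $F$ by $y\mapsto F(x+dy)/(Ld)$ divides all violations by $Ld^2$ and preserves $Q$. Except in the statements of the two theorems, we therefore take
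$$x=0,\qquad d=L=1.$$
The letter $c$ denotes positive absolute constants, not always the same. The closed ball of center $y$ and radius $r$ is $B(y,r)$.

For comparison, we record what a single extragradient step gives. If $F$ is Lipschitz and $-F(0)^Tu\ge g$, with $u\in C$ and $0\le g\le1$, then $V(gu/2)\ge g^2/4$. Monotone maps satisfy $g_D\le g_P$, so this yields a violation $\varepsilon^2/4$ in classes (c) and (d). In class (b), condition (2) gives
$$g_D\le g_P+\sqrt{g_P}.\tag{5}$$
The same argument then yields a violation of order $\varepsilon^4$, provided that $F$ is also Lipschitz.

## 3. Lower bounds at the center of the cube

In this section we hide a large violation in a small random region, following a classical pattern [13]. The difficulty is to preserve (1) or (2) while doing so.

**Assumption 1.** The set $C$ is a cube and $x$ is its center.

After normalization, $C=\{y:\|y\|_\infty\le1/(2\sqrt n)\}$. This cube lies in $B(0,1/2)$ and has volume $n^{-n/2}$. We write $e=(1,\dots,1)^T/\sqrt n$, and recall that the unit ball of $\mathbb R^m$ has volume at most $(c/\sqrt m)^m$.

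A *hiding family of visibility $\pi$* consists of a map $F_0$ and a random map $\tilde F$, all of them 1-Lipschitz and bounded by 1 on $C$, such that:

- $g_D(0)\le\gamma$ for $F_0$;
- $g_D(0)\ge\varepsilon$ for every realization of $\tilde F$;
- $\Pr[\tilde F(y)\ne F_0(y)]\le\pi$ for every $y\in C$.

**Lemma 1.** *In each of the classes (a) and (b), if $Q$ exceeds an absolute constant, there is a hiding family of visibility $(c/Q)^\kappa$ whose maps belong to the class and are pseudomonotone$^+$.*

**Proof.** In both classes $Q\le1/\varepsilon$, so we may assume $\varepsilon\le1/44$. We use maps of the form
$$F(y)=\lambda(y)(y-e),\qquad\gamma\le\lambda(y)\le11\varepsilon\le1/4.$$
They are bounded by 1, since $1/2\le\|y-e\|\le3/2$ on $C$. They also satisfy
$$\|F(y')-F(y)\|\le\lambda(y')\|y'-y\|+\tfrac32|\lambda(y')-\lambda(y)|.\tag{6}$$

Put $q(y)=\|y-e\|^2$. Suppose that $F(y)^T(y'-y)\ge0$, and let $D=(y'-e)^T(y'-y)$. Since $(y-e)^T(y'-y)\ge 0$, we have
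$$\|y'-y\|^2\le D,\qquad 0\le q(y')-q(y)\le2D.\tag{7}$$
In particular, $F(y')^T(y'-y)=\lambda(y')D$ is positive unless $y=y'$. Hence $F$ is pseudomonotone$^+$.

For $F_0$ we take $\lambda\equiv\gamma$. This map belongs to both classes, and its violations are $\gamma(e-y)^Ty\le\gamma/4$.

Let $z$ be uniform in $e/4+C/4\subset C$. Then
$$(e-z)^Tz=\tfrac14-\|z-e/2\|^2\ge\tfrac14-\tfrac9{64}>\tfrac1{10}.$$
Thus $g_D(0)\ge\varepsilon$ whenever $\lambda(z)\ge10\varepsilon$.

*Case 1: class (a).* Let $\rho=30\varepsilon$ and define $\tilde F$ by
$$\lambda(y)=\gamma+10\varepsilon\,(1-\|y-z\|/\rho)_+.$$
By (6), its Lipschitz constant is at most $1/4+1/2$. It differs from $F_0$ at $y$ only if $z\in B(y,\rho)$, which has probability at most $(c\varepsilon)^n$.

*Case 2: class (b).* Let $\rho=60\varepsilon/\sqrt\gamma=60/\sqrt Q$, which we may assume is at most 1. Define $\tilde F$ by
$$\lambda(y)=\gamma+10\varepsilon\Big(1-\frac{\|y-z\|}{\rho}-\frac{|q(y)-q(z)|}{\rho^2}\Big)_+.$$
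The Lipschitz constant of $\lambda$ is at most $40\varepsilon/\rho^2=\gamma/(90\varepsilon)$, so $\tilde F$ is 1-Lipschitz.

To check (2), take $y,y'$ as in (7) and set $u=\sqrt D/\rho$. Then
$$|\lambda(y')-\lambda(y)|\le10\varepsilon\min\{1,u+2u^2\}\le20\varepsilon u.$$
Since $\gamma\le\lambda(y')\le1/4$, inequality (6) gives
$$\|\tilde F(y')-\tilde F(y)\|\le\big(\lambda(y')+\tfrac12\sqrt\gamma\big)\sqrt D\le\sqrt{\lambda(y')D}.$$
This is (2) with $\alpha=1$.

If $\tilde F(y)\neq F_0(y)$, then $z\in B(y,\rho)$ and $\big|\|z-e\|-\|y-e\|\big|\le\rho^2$. Surface area is monotone under inclusion of convex bodies, so each sphere centered at $e$ meets $B(y,\rho)$ in an area no larger than that of $\partial B(y,\rho)$. Integrating over the radius, we find that the event has probability at most $(c\rho)^{n+1}$. $\square$

For monotone maps we hide the violation in a thin cone. On the region $\|v\|<t$, the map $H$ below is the homogeneous embedding [2, 14] of the identity.

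**Lemma 2.** *In each of the classes (c) and (d), if $Q$ exceeds an absolute constant, there is a hiding family of visibility $(c/Q)^{(n-1)/2}$ whose maps belong to the class.*

**Proof.** We first construct monotone maps on all of $\mathbb R^n$, for parameters satisfying
$$0<\gamma'\le\varepsilon',\qquad\theta:=64\varepsilon'/\sqrt{\gamma'}\le1/2.$$
These conditions imply $\varepsilon'\le2^{-14}$. Let $t_0=\gamma'/(16\varepsilon')$, so that $t_0\le1/16$ and $\theta=4\sqrt{\gamma'}/t_0$.

Write $y=te+v$ with $v\perp e$, and define
$$H(y)=\begin{cases}v-(\|v\|^2/t)\,e&\text{if }\|v\|<t,\\ v+(t-2\|v\|)\,e&\text{otherwise,}\end{cases}\qquad A_0(y)=H(y)-\frac{\gamma'}{\max\{t,t_0\}}\,e.$$
The map $H$ is $\sqrt6$-Lipschitz and satisfies $H(y)^Ty=(\|v\|-t)_+^2$. Consequently,
$$-A_0(y)^Ty\le\gamma'\qquad\forall y\in\mathbb R^n.\tag{8}$$

For a direction $h=h_0e+h'$ with $h'\perp e$, put
$$w=v/\max\{t,\|v\|\},\qquad k=h'-h_0w.$$
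Put also $X=\sqrt{\gamma'}\,|h_0|/t$ if $t>t_0$, and $X=0$ otherwise. Differentiation gives, almost everywhere,
$$h^T\nabla A_0(y)h=\|k\|^2+X^2.\tag{9}$$

Let $\xi$ be uniform in the orthogonal projection of $C$ on $e^\perp$. Then $\|\xi\|\le1/2$ and $\|\xi\|_\infty\le1/\sqrt n$. The projection has $(n-1)$-dimensional volume at least $n^{-n/2}$, because chords of $C$ have length at most 1. Define
$$\varphi(w)=\Big(1-\frac{\|w-\xi\|^2}{\theta^2}\Big)_+^2,\qquad\chi(t)=\frac{\gamma'}2\Big(\frac t{t_0}-1-\ln\frac t{t_0}\Big).$$
Let $\psi(y)=\chi(t)\varphi(v/t)$ for $t>t_0$, and $\psi(y)=0$ otherwise. The gradient of $\psi$ is locally Lipschitz. We set
$$\tilde A=A_0-\nabla\psi.$$
This map differs from $A_0$ at $y$ only if $t>t_0$ and $\|v/t-\xi\|<\theta$. The probability of this event is at most $(c\theta)^{n-1}$.

Where $\psi\neq0$ we have $\|v\|<t$, so $w=v/t$, and
$$h^T\nabla^2\psi\,h=\chi''\varphi\,h_0^2+2\Big(\chi'-\frac\chi t\Big)\frac{h_0\nabla\varphi^Tk}{t}+\frac{\chi}{t^2}\,k^T\nabla^2\varphi\,k.$$
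Here $\|\nabla\varphi\|\le2/\theta$ and $\|\nabla^2\varphi\|\le8/\theta^2$. Moreover,
$$\chi''=\frac{\gamma'}{2t^2},\qquad0\le\chi'-\frac\chi t=\frac{\gamma'\ln(t/t_0)}{2t}\le\frac{\gamma'}{2t_0},\qquad0\le\frac\chi{t^2}\le\frac{\gamma'}{2t_0^2}.$$
It follows that
$$|h^T\nabla^2\psi\,h|\le\tfrac12X^2+\tfrac12X\|k\|+\tfrac14\|k\|^2\le\tfrac34X^2+\tfrac12\|k\|^2.\tag{10}$$
By (9) and (10), both $A_0$ and $\tilde A$ are monotone. Since $\gamma'/t_0^2\le1/64$ and $\|k\|^2\le2\|h\|^2$, both are 4-Lipschitz. Their norm at the origin is $16\varepsilon'\le1/2$.

At $z=(e+\xi)/8$ we find
$$\tilde A(z)=\xi/8-\big(\|\xi\|^2/8+8\varepsilon'+4\gamma'\big)e.$$
The coefficient in parentheses is at most $1/8$. Therefore
$$z\in C/2,\qquad\tilde A(z)\in C/2,\qquad-\tilde A(z)^Tz=\varepsilon'+\gamma'/2.\tag{11}$$

Below, $A$ stands for either $A_0$ or $\tilde A$.

*Case 1: class (c).* Take $\gamma'=4\gamma$, $\varepsilon'=4\varepsilon$ and $F=A/4$. Then $\theta=128/\sqrt Q$, and (8) and (11) show that we have a hiding family.

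*Case 2: class (d).* Take $\gamma'=\gamma/\sqrt\varepsilon$ and $\varepsilon'=2\sqrt\varepsilon$. Again $\theta=128/\sqrt Q$. Since $A$ is continuous and monotone on $\mathbb R^n$, the equation
$$u+\sqrt\varepsilon A(u)=y$$
has a unique solution $u$ for every $y$ [11]. Let $F(y)=\sqrt\varepsilon A(u)$, the Yosida regularization of $\sqrt\varepsilon A$.

Monotonicity of $A$ gives (1) with $\alpha=1$, as well as $\|F(0)\|\le\sqrt\varepsilon\|A(0)\|$. Hence $F$ is 1-Lipschitz and bounded by 1 on $C$. Its violations are
$$V(y)=-\sqrt\varepsilon A(u)^Tu-\varepsilon\|A(u)\|^2.$$
For $A_0$ they are at most $\gamma$, by (8). For $\tilde A$, (11) shows that $y=z+\sqrt\varepsilon\tilde A(z)$ lies in $C$ and has violation at least $2\varepsilon-\varepsilon/16\ge\varepsilon$.

Finally, given $y$, let $u$ be the solution associated with $A_0$. If $\tilde A(u)=A_0(u)$, uniqueness gives $\tilde F(y)=F_0(y)$. The visibility is thus at most $(c\theta)^{n-1}$. $\square$

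**Theorem 1.** *There is an absolute constant $c_1$ with the following property. Suppose that (4) and Assumption 1 hold. In each of the classes (a)–(d), if $Q\ge c_1$, every randomized algorithm that solves the testing problem with probability at least $2/3$ needs at least*
$$(Q/c_1)^\kappa$$
*evaluations in the worst case. This remains true for maps that are $L$-Lipschitz and bounded by $Ld$ and, in classes (a) and (b), pseudomonotone$^+$.*

**Proof.** Take a hiding family of visibility $\pi$, and an algorithm that makes at most $N$ evaluations. Fix its random choices and run it on $F_0$. With probability at least $1-N\pi$, the map $\tilde F$ agrees with $F_0$ at all the points evaluated, and the run on $\tilde F$ is then identical.

On the other hand, the probabilities of answering "$g_D(0)\ge\varepsilon$" on $F_0$ and on $\tilde F$ must differ by at least $1/3$. Hence $N\ge1/(3\pi)$. Lemmas 1 and 2 complete the proof. $\square$

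## 4. Separation methods based on auxiliary variational inequalities

We now drop Assumption 1. The algorithms rely on two lemmas. The first is the argument of [8, Theorem 2] with centers of gravity in place of analytic centers; compare [10].

**Lemma 3.** *Let $K$ be a convex body of diameter at most 1. Let $\Phi$ be continuous and pseudo-co-coercive with modulus $\alpha$ on $K$, with $\|\Phi\|\le M'$. A $\tau$-solution of $\mathrm{VI}(\Phi,K)$ can be found with $cn\ln(2+M'/\tau+M'/(\alpha\tau^2))$ evaluations.*

**Proof.** Start from $K$. At step $j$, let $y^j$ be the center of gravity of the current set. Stop if it is a $\tau$-solution, and otherwise add the cut $\Phi(y^j)^T(u-y^j)\le0$. Each cut multiplies the volume by at most $2/3$ [9].

Let $y^*$ be a solution, and set $\lambda=\min\{1,\tau/(2M'),\alpha\tau^2/(4M')\}$. If more than $3n\ln(1/\lambda)$ cuts were made, one of them would remove a point of $y^*+\lambda(K-y^*)$. For that cut, $\Phi(y^j)^T(y^j-y^*)\le\lambda M'$. By (2), $\alpha\|\Phi(y^j)-\Phi(y^*)\|^2\le\lambda M'$. Hence, for all $u\in K$,
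$$\Phi(y^j)^T(y^j-u)\le\lambda M'+(\Phi(y^j)-\Phi(y^*))^T(y^*-u)\le\tau.$$
The method would therefore have stopped at $y^j$. $\square$

For $\eta\le R$, a sphere of radius $R$ in $\mathbb R^n$ has an $\eta$-net of at most $(cR/\eta)^{n-1}$ points. The next lemma uses such a net in the manner of Dudley [6].

**Lemma 4.** *For $r,\beta>0$ there is a family $\mathcal F(r,\beta)$ of at most $\max\{1,cr/\beta\}^{(n+1)/2}$ balls with the following property. For every $m\in B(0,r)$ and every unit vector $u$, some ball of the family contains $m$ and lies in $\{y:u^T(y-m)\le\beta\}$.*

**Proof.** If $\beta\ge2r$, the single ball $B(0,r)$ suffices. Otherwise let $\eta=\sqrt{r\beta/8}\le r/2$. Take the centers from an $\eta$-net of the sphere of radius $2r$ about the origin. Take as radii the positive multiples of $\beta/2$ up to $5r$. This family has the stated size.

The sphere contains a point $m-\lambda u$ with $r\le\lambda\le3r$. Let $m-f$ be a net point within distance $\eta$ of it. Then $u^Tf\ge r/2$, and the component of $f$ orthogonal to $u$ has norm at most $\eta$. Therefore
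$$\|f\|-u^Tf\le\eta^2/r=\beta/8.$$
Choose the ball centered at $m-f$ whose radius is $\|f\|$ rounded up to a multiple of $\beta/2$. It contains $m$, and on it $u^T(y-m)\le\|f\|+\beta/2-u^Tf\le\beta$. $\square$

For $t>0$, define
$$R_t=4\sqrt{t\gamma}\ \text{ in classes (b) and (d)},\qquad R_t=2\ \text{ in class (c)}.$$
Both algorithms below solve auxiliary problems by Lemma 3. Whenever the resulting point $y$ satisfies $V(y)>\gamma$, they output $y$ and stop.

**Algorithm 1** (class (b))

*Step 0 (initialization):* Set $t=(M+2)^2/\gamma$.

*Step 1 (stopping criterion):* If $t<1/(64Q)$, report $g_D(0)<\varepsilon$ and stop.

*Step 2 (restricted problems):* Set
$$r=\frac1{1+t},\qquad\beta=\frac{rt\varepsilon}{2R_t},\qquad\tau=\frac\gamma2\min\{1,t\}.$$
For each $B\in\mathcal F(r,\beta)$, let $D$ be the convex hull of $B\cup B(0,\varepsilon/(2R_t))$, and compute a $\tau$-solution of $\mathrm{VI}(F,C\cap D)$.

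*Step 3 (update):* Halve $t$ and return to Step 1.

**Algorithm 2** (classes (c) and (d))

*Step 0 (initialization):* Compute a $\gamma/4$-solution for the map $y\mapsto F(y)+y$ on $C$. Let $t_*=\varepsilon/(3\gamma)$. Set $t=2^jt_*$, where $j\ge0$ is the least integer for which $4t\gamma\ge M+2$.

*Step 1 (shifts):* Set $\mu=R_t$ and $\eta=\sqrt{\mu\gamma}$. Let $\mathcal B$ consist of the origin and of $\eta$-nets of the spheres $\|b\|=2^i\eta$, for the integers $i\ge1$ with $2^i\eta<4\mu/t$.

*Step 2 (regularized problems):* For each $b\in\mathcal B$, compute a $\gamma/4$-solution for the map $y\mapsto F(y)+\mu y-b$ on $C$.

*Step 3 (update):* If $t=t_*$, report $g_D(0)<\varepsilon$ and stop. Otherwise halve $t$ and return to Step 1.

The problem with $b=0$ is the resolvent computation behind Carlier's bound [4].

**Theorem 2.** *There is an absolute constant $c_2$ with the following property. Suppose that (4) holds, and let $\ell=\ln((Md+2Ld^2)/\gamma)$. In each of the classes (a)–(d), for every convex body $C$ and every $x\in C$, a deterministic algorithm solves the separation problem with at most*
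$$c_2\,n\,\ell^2\max\{1,c_2Q\}^\kappa$$
*evaluations. No Lipschitz condition is needed in class (b).*

**Proof.** For correctness, assume that $g_D(0)\ge\varepsilon$. We must show that a violation larger than $\gamma$ is found. Since $V$ is continuous and $V(0)=0$, there is a point $z\in C$ with $V(z)=\varepsilon$. Put $a=F(z)$.

The vector $a$ may be long. In Cases 2 and 3, we show that each unsuccessful round provides an approximate normal to $C$ at $z$ that cancels most of $a$. The algorithms do not need to identify this vector.

Let $\sigma_K(\nu)=\max_{y\in K}\nu^Ty$, and write $\sigma=\sigma_C\ge0$. For $\nu\in\mathbb R^n$, define
$$\delta(\nu)=\sigma(\nu)-\nu^Tz\ge0,\qquad p=-(a+\nu),\qquad\Gamma=\varepsilon-\sigma(\nu).$$
From $a^Tz=-\varepsilon$ we obtain
$$p^Tz=\Gamma+\delta(\nu),\qquad a^T(y-z)\ge\Gamma-p^Ty\quad\forall y\in C.\tag{12}$$
Call $\nu$ *$t$-admissible* if
$$\sigma(\nu)\le3\gamma,\qquad\delta(\nu)\le4t\gamma,\qquad\|a+\nu\|\le R_t.$$
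In that case $\Gamma\ge\varepsilon-3\gamma$ and $p\ne0$.

*Case 1: class (a).* Let $\rho=\varepsilon/4$, and take a $\rho$-net of $C$ with at most $(1+8Q)^n$ points. For each net point $y^0$, evaluate $F$ at $y^0$ and at a maximizer $y$ of $-F(y^0)^Ty$ over $C\cap B(y^0,\rho)$. When $z\in B(y^0,\rho)$,
$$V(y)\ge-F(y^0)^Ty-\rho\ge-F(y^0)^Tz-\rho\ge\varepsilon-2\rho>\gamma.$$

*Case 2: class (b).* Suppose that Algorithm 1 finds no violation larger than $\gamma$. The vector $\nu=0$ is admissible for the initial value of $t$. We show that if $\nu$ is $t$-admissible and Step 2 is executed, then a $t/2$-admissible vector exists.

Let $m=rz\in B(0,r)$. By (12),
$$\Gamma-p^Tm=r\,(t\Gamma-\delta(\nu))\ge rt(\varepsilon-7\gamma)\ge\beta\|p\|.$$
By Lemma 4, some ball $B\in\mathcal F(r,\beta)$ contains $m$ and lies in the half-space $\{y:p^Ty\le\Gamma\}$. This half-space also contains $B(0,\varepsilon/(2R_t))$, so it contains the corresponding set $D$.

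Let $y$ be the point computed for this set, and put $\Delta=a-F(y)$. By (12), $a^T(y-z)\ge0$. Pseudo-co-coercivity then gives
$$\|\Delta\|^2\le F(y)^T(y-z).\tag{13}$$

Since $0\in C\cap\operatorname{int}D$, the interiors of $C$ and $D$ meet. The support function of $C\cap D$ is therefore the infimal convolution of $\sigma$ and $\sigma_D$, and the infimum is attained [15, Corollary 16.4.1]. We can thus write $-F(y)=\nu'+\omega$ with
$$\sigma(\nu')+\sigma_D(\omega)=\sigma_{C\cap D}(-F(y))\le V(y)+\tau\le\tfrac32\gamma.\tag{14}$$
Both terms on the left are nonnegative, and $\sigma_D(\omega)\ge\varepsilon\|\omega\|/(2R_t)$. Hence
$$\sigma(\nu')\le3\gamma,\qquad\|\omega\|\le3R_t/200.$$

Because $m\in D$, we have $\omega^Tz\le(1+t)\sigma_D(\omega)$. Combining this with (13) and (14), we get
$$\|\Delta\|^2\le-V(y)+\nu'^Tz+\omega^Tz\le\tau-\delta(\nu')+t\,\sigma_D(\omega).$$
It follows that
$$\|\Delta\|^2+\delta(\nu')\le2t\gamma.$$
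In particular $\delta(\nu')\le4(t/2)\gamma$, and
$$\|a+\nu'\|=\|\Delta-\omega\|\le\Big(\frac{\sqrt2}4+\frac3{200}\Big)R_t\le R_{t/2}.$$
So $\nu'$ is $t/2$-admissible.

By induction, an admissible vector exists for the value $t<1/(64Q)$ at which the algorithm stops. For this vector, (12) gives
$$\varepsilon/2\le\Gamma\le p^Tz\le4\sqrt{t\gamma}<\varepsilon/2,$$
a contradiction.

There are $O(\ell)$ rounds. In each of them $r/\beta=8\sqrt{Q/t}\le64Q$ and $\tau\ge\gamma^2/2$. Lemmas 3 and 4 give the stated number of evaluations.

*Case 3: classes (c) and (d).* Inequality (1) holds with $\alpha=0$ in class (c) and with $\alpha=1$ in class (d). In both classes $F$ is 1-Lipschitz. Suppose that Algorithm 2 finds no violation larger than $\gamma$.

Let $y$ be the point computed at Step 0, and put $\nu=-F(y)-y$. Then
$$\sigma(\nu)\le\nu^Ty+\gamma/4\le3\gamma,\qquad\delta(\nu)\le\|\nu\|\le M+1,\qquad\|a+\nu\|\le2.$$
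Thus $\nu$ is admissible for the initial value of $t$.

Now let $\nu$ be $t$-admissible at the start of a round. We have $t\ge t_*>64$ and $\|\mu z-p\|\le2\mu$. We claim that there are $s\in[1/t,2/t]$ and $b\in\mathcal B$ such that
$$b=s(\mu z-p)+f,\qquad\|f\|\le\eta.$$
If $\|\mu z-p\|\le t\eta$, take $s=1/t$ and $b=0$. Otherwise choose $s\in[1/t,2/t)$ so that $s\|\mu z-p\|=2^i\eta$ for an integer $i\ge1$, and take the nearest point of the net on that sphere. In either case $s\le1/32$.

Let $y$ be the point computed for this $b$, and put
$$u=y-sz,\qquad w=b-\mu y=f-sp-\mu u,$$
$$\nu'=w-F(y),\qquad\Delta=a-F(y).$$
Since $y$ is a $\gamma/4$-solution of its auxiliary problem, $\nu'^Ty\ge\sigma(\nu')-\gamma/4$. Using $V(y)\le\gamma$, (1) and (12), we obtain
$$w^Ty\ge\sigma(\nu')-\gamma-\gamma/4,$$
$$w^T(y-z)\ge\Gamma-p^Ty+\alpha\|\Delta\|^2+\delta(\nu')-\gamma/4.$$
On the other hand, $f^Tu\le\mu\|u\|^2/2+\gamma/2$, so that
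$$w^Tu\le-s\,p^Ty+s^2(\Gamma+\delta(\nu))-\tfrac\mu2\|u\|^2+\gamma/2.$$
We have $u=(1-s)y+s(y-z)$ and $s^2\delta(\nu)\le16\gamma/t\le\gamma/4$. The last three displayed inequalities therefore combine into
$$(1-s)\sigma(\nu')+s(1-s)\Gamma+s\,\delta(\nu')+s\alpha\|\Delta\|^2+\tfrac\mu2\|u\|^2\le2\gamma.\tag{15}$$

Every term on the left is nonnegative. Hence $\sigma(\nu')\le3\gamma$, $\delta(\nu')\le2t\gamma$ and $\mu\|u\|\le2\eta$. It follows that
$$\|a+\nu'\|=\|\Delta+w\|\le\|\Delta\|+\mu/32+3\sqrt{\mu\gamma}.$$
In class (c), the right-hand side is at most $1+1/16+3/10\le2$. In class (d), (15) gives $\|\Delta\|\le\sqrt{2t\gamma}=\sqrt2\mu/4$, and we have $\mu\ge32\sqrt\gamma\ge400\gamma$. The right-hand side is then at most
$$\Big(\frac{\sqrt2}4+\frac1{32}+\frac3{20}\Big)\mu\le R_{t/2}.$$
In both classes, $\nu'$ is $t/2$-admissible.

By induction, (15) holds in the last round, where $s\ge3\gamma/\varepsilon$. But then
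$$s(1-s)\Gamma\ge\frac{3\gamma}\varepsilon\cdot\frac{31}{32}\,(\varepsilon-3\gamma)>2\gamma,$$
which contradicts (15).

It remains to count evaluations. There are $O(\ell)$ rounds. Since $t\ge t_*$, the ratio $T=4\mu/(t\eta)$ satisfies $T^2=16\mu/(t^2\gamma)\le cQ$ in both classes. Summing over the spheres gives $|\mathcal B|\le\max\{1,cQ\}^{(n-1)/2}$. Each auxiliary map is co-coercive with modulus $\mu/(1+\mu)^2$ and bounded by $M+2\mu$, where $\gamma\le\mu\le4(M+2)$. By Lemma 3, each auxiliary problem costs $O(n\ell)$ evaluations. $\square$

**Remark 1.** Theorems 1 and 2 locate a threshold for $\gamma$. It is of order $\varepsilon^2$ in classes (b) and (c), and of order $\varepsilon^{3/2}$ in class (d). Below a small constant times the threshold, $O(n\ell^2)$ evaluations suffice. Above a large constant times the threshold, and within the range (4), $2^{\Omega(n)}$ are necessary.

The violation given by one extragradient step is thus optimal in class (c), up to a constant, among subexponential methods. In classes (b) and (d), Theorem 2 improves the guarantees of Section 2 from $\varepsilon^4$ to $\varepsilon^2$ and from $\varepsilon^2$ to $\varepsilon^{3/2}$. For Lipschitz pseudomonotone$^+$ maps, grid search is essentially optimal however small $\gamma>0$ may be.

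**Remark 2.** Fix $n$, $M\ge1$ and the ratio $\varepsilon/\gamma\ge200$. Up to logarithms, the worst-case costs of testing in classes (a)–(d) are respectively
$$\varepsilon^{-n},\qquad\varepsilon^{-(n+1)/2},\qquad\varepsilon^{-(n-1)/2},\qquad\varepsilon^{-(n-1)/4}.$$
In classes (b)–(d), a point with $g_D\le\varepsilon$ can nevertheless be found with $O(n\ell)$ evaluations. For (b) and (d), combine Lemma 3 with (5). For (c), apply Lemma 3 to $F(y)+\varepsilon y/2$. In these three classes, testing a given point can therefore be exponentially harder than solving the problem.

**Remark 3.** If $V(y)>\gamma$, the central cut $F(y)^T(u-x)\le0$ retains the ball of radius $\gamma/M$ about every solution. The analytic center bound of [7] is quadratic in the inverse radius, up to logarithms. With most violated inequalities, it would give an iteration bound of order $\varepsilon^{-2}$ for reaching dual gap $\varepsilon$, the other parameters being fixed.

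In class (b), the violations that can be guaranteed at subexponential cost give only $\varepsilon^{-4}$ by this argument. This is the order obtained for the primal gap in [8, Theorem 2]. The remark limits one way of improving that theorem. It is not a lower bound on the number of iterations of the method of [8].

## 5. Extensions

Theorem 1 remains valid if an evaluation at $y$ reveals the germ of $F$ at $y$, and hence any derivatives that exist there. Indeed, the probability estimates of Lemmas 1 and 2 also hold for the event that $y$ lies in the closure of $\{\tilde F\ne F_0\}$. Access to Jacobians therefore does not move the thresholds.

We have not studied the arithmetic cost of Algorithms 1 and 2, or the range in which $\gamma/\varepsilon$ approaches one.
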